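\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Cd}{C_{db}}

\title{The exchange rate between labels and distances in active learning\\
under local smoothness and doubling assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a margin assumption and a smoothness assumption measured in probability mass, active nearest neighbor methods need polynomially fewer labels than passive ones. To choose these labels they must evaluate distances, whereas the passive $k$-NN rule is trained without evaluating any. We determine this trade-off in general metric spaces, up to logarithmic factors. If passive learning needs $W$ labels, then learning with $W/s$ labels takes
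\[
W\cdot\min\Big\{s,\ \Cd^{\frac{2\alpha\beta}{d-\alpha\beta}}\Big\}^{\left(\frac{d}{\alpha\beta}-2\right)_+}
\]
distance evaluations, for every feasible saving $s$ above a constant. Here $\alpha/d$ is the smoothness exponent, $\beta$ the margin exponent, and $\Cd$ the doubling constant of the marginal distribution. Thus doubling has no effect on how many labels can be saved, but it caps their price. The proof includes a procedure that finds all nearest neighbors in a pool of $w$ points with $O(\Cd^2\,w\log w)$ expected evaluations. We show that this is optimal up to a factor $\log\Cd$.
\end{abstract}

\section{Introduction}

A pool-based active learner inspects many unlabeled points in order to label few of them. The theory usually counts the labels and treats the inspection as free. For nearest neighbor methods, inspecting a point means evaluating its distance to other points. When the instances are sequences, graphs or distributions, each evaluation may require an alignment or the solution of a transport problem.

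Ndjia Njike and Siebert \cite{NS20} introduced the active algorithm \texttt{KALLS} for the smoothness assumption of Chaudhuri and Dasgupta \cite{CD14}, which bounds the variation of the regression function by the probability of a ball. \texttt{KALLS} sees the instances only through their distances, and it uses many of them, both to estimate probabilities of balls and to search for neighbors. Its analysis also assumes that the marginal distribution is doubling. This assumption is presented as a convenience, and the doubling constant does not enter the exponent of the rate.

We ask two related questions. How many distance evaluations does it take to save a given fraction of the labels? And what is the doubling assumption worth? One formula answers both. If $\alpha\beta\ge d/2$, the full benefit of active learning costs a polylogarithmic number of evaluations per pool point. If $\alpha\beta<d/2$, dividing the number of labels by $s$ costs $s^{d/(\alpha\beta)-2}$ evaluations per pool point, until this price reaches an explicit power of the doubling constant. Further savings then come at no extra cost. The lower bounds hold for all algorithms and use no complexity assumption.

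Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:previous} discusses earlier work and our contributions. Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:theory} states the results and outlines the main proof, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Active learning with a distance oracle}

Let $(\X,\rho)$ be a separable metric space and $P$ a distribution on $\X\times\{0,1\}$. Its marginal is $P_X$ and its regression function is $\eta(x)=P(Y=1\mid X=x)$. We take $\X$ to be the support of $P_X$ and write $B(x,r)=\{z:\rho(x,z)<r\}$. With $f^*=\mathbf 1_{\eta\ge1/2}$, the excess risk of a classifier $f$ is
\[
\mathcal E(f)=\int_{\{f\ne f^*\}}|2\eta-1|\,dP_X .
\]

A learner chooses a pool size $w$, and $w$ independent pairs $(X_i,Y_i)$ are drawn from $P$. The learner sees only their indices. It may adaptively, and at random, perform two operations:
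\begin{itemize}
\item a \emph{label request}, which reveals some $Y_i$;
\item a \emph{distance evaluation}, which reveals some $\rho(X_i,X_j)$.
\end{itemize}
It then halts and outputs a classifier $\widehat f$. This is the black-box model of proximity search \cite{KL05}, with labels added.

Like the $k$-NN rule, $\widehat f$ may use the pool and the metric freely when it is applied, but it obtains no new labels. A passive learner therefore needs no evaluation at all, and our count measures the cost of being active. Other computations are not counted.

\subsection{Noise, regularity and doubling assumptions}

We keep the numbering of the assumptions in \cite{NS20}.

\begin{definition}[Margin noise]
For parameters $\beta>0$ and $C\ge1$,
\begin{equation}\tag{H2}\label{H2}
P_X\big(|\eta-\tfrac12|\le t\big)\le Ct^\beta\qquad\text{for all }t>0 .
\end{equation}
\end{definition}

\begin{definition}[Local smoothness]
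For parameters $\alpha,d>0$ and $L\ge1$,
\begin{equation}\tag{H3}\label{H3}
|\eta(x)-\eta(z)|\le L\,P_X\big(B(x,\rho(x,z))\big)^{\alpha/d}\qquad\text{for all }x,z\in\X .
\end{equation}
\end{definition}

Only the ratio $\alpha/d$ matters here. The notation recalls the case of an $\alpha$-H\"older function on $\mathbb R^d$ under the strong density assumption.

\begin{definition}[Doubling-probability]
For a parameter $\Cd\in[2,\infty]$,
\begin{equation}\tag{H4}\label{H4}
P_X(B(x,2r))\le \Cd\,P_X(B(x,r))\qquad\text{for all }x\in\X,\ r>0 .
\end{equation}
\end{definition}

The value $\Cd=\infty$ means that nothing is assumed. Let $\mathcal P(\Cd)$ be the class of all triples $(\X,\rho,P)$ satisfying \eqref{H2}, \eqref{H3} and \eqref{H4}. As in \cite{NS20}, we assume $\alpha\beta<d$ throughout.

The positive constants $c,K,\epsilon_0$, and those hidden in $\lesssim$, depend only on $\alpha/d,\beta,L,C$. The notation $\tilde O$ hides a factor $K\ln^K(2/\epsilon)$. \emph{Nothing hidden depends on $\Cd$.} This matters because $\Cd$ is exponential in the intrinsic dimension and can be comparable to a power of the sample size.

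\section{Convergence rates and search costs}\label{sec:previous}

\subsection{Previous work}

For a target excess risk $\epsilon$, put
\begin{equation}\label{eq:W}
\Delta=\epsilon^{\frac1{\beta+1}},\qquad W=\Delta^{-2-d/\alpha}=\epsilon^{-\frac{2\alpha+d}{\alpha(\beta+1)}} .
\end{equation}
The passive label complexity is of order $W$ \cite{AT07,CD14}. The active one is $W\Delta^\beta$, up to logarithms. This was proved for H\"older regression functions in \cite{Mi12,LCK17}, and with a nearest neighbor method in \cite{Ha17}. The same bound is given under \eqref{H2}--\eqref{H4} in \cite{NS20}. The sequel \cite{NS21} adapts to $\alpha$ and $\beta$ and omits \eqref{H4}, for a known marginal on $\mathbb R^d$. Active learners for general metric spaces, with other kinds of guarantees, appear in \cite{KSU16,DF23}. These works optimize the number of labels. We know of no published trade-off between labels and distance evaluations.

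\subsection{Link with nearest neighbor search}

For the uniform distribution on a finite set, $\Cd$ is the expansion constant of Karger and Ruhl \cite{KR02}. Their data structure and its successors \cite{HKR03,BKL06,EK23} are designed to find all nearest neighbors among $w$ points in time $\Cd^{O(1)}w\log w$; see also the survey \cite{Cl06}. The sampling step of \cite{KR02} already draws of order $\Cd^3$ points. Expressed in $\Cd$ alone, the corrected cover tree bounds of \cite{EK23} have factors $\Cd^{10}$ for construction and $\Cd^{12}$ for a query.

An unspecified exponent is not enough for our purpose, since it would appear in the trade-off. We show that the correct exponent for distance evaluations is $2$, with all preprocessing included. We are not aware of an earlier determination of it. The bounds just quoted also control running time, which ours do not.

\subsection{Contributions of the current work}

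\begin{itemize}
\item We find the minimax excess risk for every pair of budgets, of labels and of evaluations, and every value of $\Cd$, up to logarithmic factors (Theorems~\ref{thm:risk} and~\ref{thm:complexity}).
\item Our algorithm knows neither $P_X$ nor $\Cd$. It estimates no probability of a ball and needs a pool of only $\tilde O(W)$ points.
\item We find the number of evaluations needed for all nearest neighbors in a pool, up to a factor $\log\Cd$ (Theorem~\ref{thm:search}).
\end{itemize}

Several ingredients are borrowed. Eliminating confident regions level by level is the scheme of \cite{Mi12,LCK17}. Voting in the Voronoi cells of random prototypes is the Proto-NN rule of \cite{GW21}. Random insertion with pruning by the triangle inequality is classical \cite{Cl99,KR02,Cl06}. The lower bounds use Assouad's method, as in \cite{AT07,Mi12}, and the principle that placing a point in one of $m$ clusters takes of order $m$ same-cluster queries; see for example \cite{MS17}.

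\section{DALLS algorithm}\label{sec:algo}

\subsection{Setting}

\texttt{DALLS} (Distance-frugal Active Learning under Local Smoothness) takes the parameters of \eqref{H2} and \eqref{H3}, an accuracy $\epsilon\in(0,\frac12]$, and a desired saving $s\in[1,\Delta^{-\beta}]$. Put
\[
J=\lceil\log_2(1/\Delta)\rceil,\qquad \ell=\lceil K_0\ln(1/\epsilon)\rceil,
\]
where the constant $K_0$ is fixed in Lemma~\ref{lem:event}. For $j\ge1$ let
\[
\gamma_j=2^{-j},\qquad p_j=(\gamma_j/L)^{d/\alpha},\qquad m_j=\lceil\ell/p_j\rceil,\qquad k_j=4^j\ell,
\]
and let $v=\lceil20J\ell k_J/p_J\rceil$.

The pool consists of a root $X_0$ and, for each level $j\le J$, a block $Z_j$ of $m_j$ \emph{candidates} and a block $V_j$ of $v$ \emph{voters}. Its size is $w=\tilde O(W)$. Pool points with different indices are treated as distinct even if they coincide in $\X$.

The algorithm builds sets of \emph{prototypes} $\Pi_0\subset\Pi_1\subset\cdots$. We write $y_j(x)$ for the nearest point to $x$ in $\Pi_j$, with ties going to the one inserted first, and $r_j(x)=\rho(x,y_j(x))$. At level $j$ the undecided region is $U_j$. A part $D_j$ of it is \emph{decided}, and a part $Q_j$ is \emph{abandoned} for lack of voters.

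\subsection{Algorithm}

\begin{quote}
\textbf{Algorithm 1: \texttt{DALLS}.} Set $\Pi_0=\{X_0\}$ and $U_1=\X$. For $j=1,\dots,J$:
\begin{enumerate}
\item Set $A_j=\X\setminus\bigcup_{i\le j-4}D_i$, $\ T_j=Z_j\cap A_j$ and $\Pi_j=\Pi_{j-1}\cup T_j$.
\item Let $\Lambda_j$ be the set of points of $\bigcup_{i\ge j}(Z_i\cup V_i)$ lying in $A_j$. Find $y_j(x)$ for all $x\in\Lambda_j\setminus T_j$ by one round of \texttt{Locate}.
\item Apply \texttt{Vote} to each \emph{cell} $\{x\in U_j:y_j(x)=y\}$, $y\in\Pi_j$. This defines $D_j$ and $Q_j$.
\item Set $U_{j+1}=U_j\setminus(D_j\cup Q_j)$.
\end{enumerate}
The classifier $\widehat f$ gives each decided cell its label, and is $0$ elsewhere.
\end{quote}

The sets $\Lambda_j$ decrease. Hence the values of $y_1,\dots,y_j$ found in step 2 determine all the memberships that the algorithm needs. The delay of four levels in step 1 ensures that the neighbors of an undecided point can still become prototypes.

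The saving $s$ determines when the learner halts. Let $j_*$ be the least $j\ge1$ with $\gamma_j^\beta\le1/s$; then $j_*\le J$. After level $j_*$, the learner requests the labels of all points of $\bigcup_{j>j_*}V_j$ that lie in $U_{j_*+1}$, and halts. The remaining levels need no other labels, so they become part of the definition of $\widehat f$. If $s=\Delta^{-\beta}$, then $j_*=J$ and no level is postponed. The \emph{passive version} takes $j_*=0$: it labels all voters and evaluates nothing. All versions define the same classifier.

\subsection{\texttt{Locate} subroutine}\label{sec:locate}

We describe this subroutine for $k$ nearest neighbors; \texttt{DALLS} uses $k=1$. For general $k$, let $r_j(x)$ be the distance from $x$ to its $k$-th nearest point in $\Pi_j$, or $\infty$ if $|\Pi_j|<k$. Thus $r_j(x)$ is nonincreasing in $j$, and $\rho(x,y_j(x))\le r_j(x)$. Put
\[
\bar r_j(x,z)=\max\{r_j(x),r_j(z)\}.
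\]

The input is a root and, round by round, sets $\Lambda_1\supset\Lambda_2\supset\cdots$ of other pool points together with new prototypes $T_j\subset\Lambda_j\setminus\Lambda_{j+1}$. The subroutine maintains \emph{links} between pairs of points that might be close. All evaluated distances are stored, so no pair is evaluated twice.

\begin{quote}
\textbf{Algorithm 2: \texttt{Locate}.} Evaluate the distance from the root to each point of $\Lambda_1$. Link every pair in $\Lambda_1$ with $\bar r_0>0$. In round $j$:
\begin{enumerate}
\item Delete the links with an endpoint outside $\Lambda_j$.
\item Evaluate and delete the links with an endpoint in $T_j$. Use these distances to update the $k$ nearest prototypes of each point of $\Lambda_j\setminus T_j$.
\item For each remaining link, name its endpoints so that $r_{j-1}(x)\ge r_{j-1}(z)$. Evaluate $\rho(x,y_j(z))$, and keep the link if and only if $\rho(x,y_j(z))<2\bar r_j(x,z)$.
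\end{enumerate}
\end{quote}

One evaluation in step 3 serves many links. It is always made from the endpoint with the larger radius. This keeps the evaluated prototype within four times that radius, which costs two applications of \eqref{H4}.

\subsection{\texttt{Vote} subroutine}

\begin{quote}
\textbf{Algorithm 3: \texttt{Vote}}, for one cell of level $j$.
\begin{enumerate}
\item If the cell contains fewer than $k_j$ points of $V_j$, add it to $Q_j$ and stop.
\item Request the labels of the first $k_j$ of these points. Let $\widehat g$ be their mean minus $\frac12$.
\item If $|\widehat g|>4\gamma_j$, add the cell to $D_j$, with label $\mathbf 1_{\widehat g>0}$.
\end{enumerate}
\end{quote}

\section{Theoretical guarantees}\label{sec:theory}

For $s\ge1$ define the \emph{price}
\[
\Phi(s)=\min\{s,s_{db}\}^{\kappa},\qquad
\kappa=\max\Big\{\frac d{\alpha\beta}-2,\,0\Big\},\qquad
s_{db}=\Cd^{\frac{2\alpha\beta}{d-\alpha\beta}} .
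\]
A learner has \emph{budgets} $(n,S)$ if, on every member of $\mathcal P(\Cd)$, it makes at most $n$ label requests and at most $S$ distance evaluations in expectation. Let $\mathcal E^*(n,S)$ be the infimum of $\sup_{\mathcal P(\Cd)}\E\,\mathcal E(\widehat f)$ over these learners.

\subsection{Main results}

\begin{theorem}[Excess risk under two budgets]\label{thm:risk}
Assume $C\ge2\cdot4^\beta$. Let $n\ge2$, $S\ge0$ and $\Cd\in[2,\infty]$. Let $s\ge1$ solve $s\,\Phi(s)=\max\{1,S/n\}$, and put
\[
N=\min\Big\{ns,\ n^{\frac{2\alpha+d}{2\alpha+d-\alpha\beta}}\Big\}.
\]
Then
\[
c\,N^{-\frac{\alpha(\beta+1)}{2\alpha+d}}\ \le\ \mathcal E^*(n,S)\ \le\ K\ln^K(2n)\,N^{-\frac{\alpha(\beta+1)}{2\alpha+d}} .
\]
\end{theorem}

In words, the budgets $(n,S)$ are worth $N$ passively sampled labels. We prove the result in the following form, with $W$ and $\Delta$ as in \eqref{eq:W}.

\begin{theorem}[Label and distance complexity]\label{thm:complexity}
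Let $\Cd\in[2,\infty]$.
\begin{enumerate}
\item[(i)] Let $\epsilon\le\frac12$ and $1\le s\le\Delta^{-\beta}$. On every member of $\mathcal P(\Cd)$, \texttt{DALLS} satisfies $\E\,\mathcal E(\widehat f)\le K\epsilon$. It has budgets
\[
n=\tilde O(W/s),\qquad S=\tilde O\big(W\Phi(s)\big).
\]
Its passive version has the same risk and budgets $(\tilde O(W),0)$.
\item[(ii)] Assume $C\ge2\cdot4^\beta$ and $\epsilon\le\epsilon_0$. Consider any learner, with any pool size, that has budgets $(n,S)$ and satisfies $\E\,\mathcal E(\widehat f)\le\epsilon$ on $\mathcal P(\Cd)$. Then $n\ge cW\Delta^\beta$, and
\[
n\le cW\quad\Longrightarrow\quad S\ge c\,W\,\Phi(W/n).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[All nearest neighbors]\label{thm:search}
\leavevmode
\begin{enumerate}
\item[(i)] Let $X_1,\dots,X_w$ be independent draws from a distribution satisfying \eqref{H4}, and let $k<w$. Two runs of \texttt{Locate} find the exact $k$ nearest neighbors of every point, with at most
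\[
2w+4\,\Cd^2\,k\,w\ln w
\]
expected evaluations. The same holds for a fixed set of $w$ points whose uniform distribution satisfies \eqref{H4}, taken in random order.
\item[(ii)] Let $3\le\Cd<\infty$ and $w>\Cd^2$. There is a distribution satisfying \eqref{H4} on which every algorithm that almost surely finds a nearest neighbor of each of $w$ independent points makes at least
\[
c_0\,\Cd^2\,w\,\frac{\ln w}{\ln\Cd}
\]
expected evaluations. Here $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Three remarks help to interpret these results.
\begin{enumerate}
\item The optimal label complexity $W\Delta^\beta$ is the same, up to logarithms, for $\Cd=2$ and for $\Cd=\infty$. What \eqref{H4} provides is a cap on the price. For $\alpha\beta<d/2$ the cap is $\Cd^{2(d-2\alpha\beta)/(d-\alpha\beta)}$ evaluations per pool point.
\item For example, take $\alpha=\beta=1$ and $d=10$. Then $\Phi(s)=\min\{s^8,\Cd^{16/9}\}$. Each halving of the label budget multiplies $\Phi$ by $256$ until the cap is reached.
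\item The lower bounds concern general metrics. They say nothing about a learner that is given coordinates in a fixed $\mathbb R^d$. For $\Cd=\infty$, Theorem~\ref{thm:complexity}(ii) does hold for black-box Euclidean distances in unbounded dimension; see the end of Appendix~\ref{app:tradeoff}.
\end{enumerate}

\subsection{Proof sketch of Theorem~\ref{thm:complexity}}

\begin{enumerate}
\item \textbf{Cost of one level.} A fraction about $\gamma^\beta$ of the pool is still undecided at accuracy $\gamma$. This region contains about $\gamma^{\beta-d/\alpha}$ prototypes, and \texttt{Locate} compares a typical point with at most about $\Cd^2$ of them. The level therefore costs $\gamma^\beta\min\{\Cd^2,\gamma^{\beta-d/\alpha}\}$ evaluations per pool point. The maximum over $\gamma^\beta\ge1/s$ is $\Phi(s)$.

\item \textbf{Why the square is necessary.} Take $M^2$ leaves of equal mass at mutual distance $2$. Add a hub, $M$ times heavier than a leaf, at distance $1$ from all of them. The doubling constant is only $M+1$. Yet the hub gives no information on the leaf that contains a point, so finding that leaf takes of order $M^2$ evaluations.

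\item \textbf{Hiding the useful labels.} We put the points whose labels matter inside the leaves, as a small fraction of each. To reach one, the learner must either label blindly or first find the leaf. If the $m=M^2$ leaves have total mass $\nu$, this yields $n+4S/m\gtrsim\nu W$. The assumptions allow $\nu\asymp m^{-\alpha\beta/(d-\alpha\beta)}$, and we optimize over $m$.
\end{enumerate}

\section{Conclusion and future work}\label{sec:conclusion}

We have determined the exchange rate between labels and distance evaluations under local smoothness. It changes regime at $\alpha\beta=d/2$, and the doubling assumption limits it through the search cost $\Cd^2$.

The logarithmic gaps remain open, including the factor $\log\Cd$ in Theorem~\ref{thm:search}. Our version of \texttt{Locate} may store quadratically many links, and we do not know whether its evaluation bound can also be achieved as a running time. Finally, the hub in our lower bound is not Euclidean, so the exponent of $\Cd$ may be smaller in Hilbert spaces.

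\appendix

\section{Detailed proofs of the upper bounds}

\subsection{Notations}

In all the appendices we write
\[
\mu=P_X,\qquad g=\eta-\tfrac12,\qquad a=\alpha/d,\qquad\theta=a\beta\in(0,1).
\]
Thus $\kappa=\max\{(1-2\theta)/\theta,0\}$ and $s_{db}^{(1-\theta)/\theta}=\Cd^2$. We also put
\[
u_j=\gamma_j^\beta/p_j=L^{1/a}\gamma_j^{\beta-1/a}.
\]
The sequence $(u_j)$ is increasing and $u_j\ge1$.

For every $x\in\X$ and $p\in(0,1]$,
\begin{equation}\label{eq:quantile}
\mu\{z:\ \mu(B(x,\rho(x,z)))\le p\}\ge p .
\end{equation}
Indeed, let $r=\sup\{t\ge0:\mu(B(x,t))\le p\}$. If $r=\infty$, the set is $\X$. Otherwise it contains the closed ball of radius $r$ around $x$, which has mass at least $p$.

\subsection{Analysis of \texttt{Locate}}

\begin{lemma}\label{lem:locate}
In every metric space, round $j$ of \texttt{Locate} finds the $k$ nearest points in $\Pi_j$ of each $x\in\Lambda_j\setminus T_j$. Every pair evaluated up to round $j$ either contains the root or has the form $\{x,y\}$ with
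\begin{equation}\label{eq:pairs}
y\in T_l,\qquad x\in\Lambda_l\setminus\{y\},\qquad\rho(x,y)<4\,\bar r_{l-1}(x,y)
\end{equation}
for some $l\le j$.
\end{lemma}

\begin{proof}
We show by induction that after round $j$, for distinct $x,z\in\Lambda_j\setminus T_j$,
\begin{equation}\label{eq:invariant}
\rho(x,z)<\bar r_j(x,z)\ \Longrightarrow\ x,z\text{ are linked}\ \Longrightarrow\ \rho(x,z)<3\,\bar r_j(x,z).
\end{equation}
Initially this holds on $\Lambda_1$ with $j=0$, because $\rho(x,z)\le2\bar r_0(x,z)$.

In round $j$, a new prototype $y$ can enter the list of $x$ only if $\rho(x,y)<r_{j-1}(x)$. Such a pair is linked, so step 2 is correct. Now let $x,z\in\Lambda_j\setminus T_j$ be named as in step 3. If $\rho(x,z)<\bar r_j(x,z)$, then the pair was linked, since $\bar r_j\le\bar r_{j-1}$. The link is kept because
\[
\rho(x,y_j(z))\le\rho(x,z)+\rho(z,y_j(z))<2\bar r_j(x,z).
\]
Conversely, a kept link satisfies $\rho(x,z)\le\rho(x,y_j(z))+\rho(z,y_j(z))<3\bar r_j(x,z)$. This proves \eqref{eq:invariant}.

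A pair evaluated in step 2 satisfies \eqref{eq:pairs} with $l=j$, by \eqref{eq:invariant}. In step 3, the point $y=y_j(z)$ is the root or lies in some $T_l$ with $l\le j$. In the second case $x\in\Lambda_l\setminus\{y\}$. Since $\rho(z,y)\le r_{j-1}(z)\le r_{j-1}(x)$, we obtain
\[
\rho(x,y)\le\rho(x,z)+\rho(z,y)<4r_{j-1}(x)\le4r_{l-1}(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}(i)]
Take $X_1$ as the root and insert $X_2,\dots,X_w$ one per round. In the round that inserts $X_l$, the set $\Lambda$ is $\{X_l,\dots,X_w\}$. Each point obtains its $k$ nearest predecessors, with their distances. A second run in reverse order gives its $k$ nearest successors, and we merge the two lists.

Fix $l\ge2$, and let $r(x)$ be the distance from $x$ to its $k$-th nearest point among $X_1,\dots,X_{l-1}$. For $i>l$,
\begin{equation}\label{eq:rank}
\Pr\big(\rho(X_l,X_i)<r(X_l)\big)\le k/l .
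\end{equation}
To see this, note that the $l$ points $X_1,\dots,X_{l-1},X_i$ are exchangeable given $X_l$. At most $k$ of them have fewer than $k$ of the others at least as close to $X_l$.

Let $b_l$ be the expected number of $i>l$ with $\rho(X_l,X_i)<4r(X_l)$. For independent points, \eqref{H4} and \eqref{eq:rank} give
\[
b_l\le w\,\E\mu(B(X_l,4r(X_l)))\le\Cd^2\,w\,\E\mu(B(X_l,r(X_l)))\le\Cd^2\,kw/l .
\]
For a fixed set in random order, $B(X_l,r(X_l))$ contains at most $k$ of the points $X_1,\dots,X_l$. By \eqref{eq:rank} its expected cardinality is at most $k+(w-l)k/l=kw/l$. So \eqref{H4} gives the same bound on $b_l$.

By exchangeability, replacing $r(X_l)$ with $r(X_i)$ in the definition of $b_l$ does not change its value. By Lemma~\ref{lem:locate}, one run therefore costs at most $w+2\sum_{l=2}^wb_l\le w+2\Cd^2kw\ln w$ expected evaluations.
\end{proof}

\subsection{A good event}

We analyze all $J$ levels of \texttt{DALLS}, since $\widehat f$ does not depend on $j_*$. Call $x\in\X$ \emph{regular} if, for each $j\le J$, some $z\in Z_j$ satisfies $\mu(B(x,\rho(x,z)))\le p_j$. Let $H$ be the set of points that are not regular, and put $\zeta=\gamma_J^{\beta+1}p_J$. Let $G$ be the event that the following hold at all levels.
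\begin{enumerate}
\item[(G1)] All pool points are regular, and $\mu(H)\le\zeta$.
\item[(G2)] Each $\widehat g$ computed at level $j$ is within $\gamma_j$ of the mean of $g$ over the $k_j$ voters used.
\item[(G3)] Each cell abandoned at level $j$ has mass less than $2k_j/v$.
\item[(G4)] $|T_j|\le2m_j\mu(A_j)+\ell$.
\end{enumerate}

\begin{lemma}\label{lem:event}
If $K_0$ is large enough, then $\Pr(G^c)\le\epsilon/w^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:quantile}, a fixed point lies in $H$ with probability at most $\sum_j(1-p_j)^{m_j}\le Je^{-\ell}$. The same holds for a pool point, since a point of $Z_j$ is its own witness at level $j$. A union bound and Markov's inequality show that (G1) fails with probability at most $J(w+1/\zeta)e^{-\ell}$.

There are at most $w$ cells at each level. Given all instances and the labels of earlier levels, Hoeffding's inequality shows that a cell violates (G2) with probability at most $2e^{-2k_j\gamma_j^2}\le e^{-\ell}$. The cells of level $j$ are independent of $V_j$. By Chernoff's bound, a cell of mass at least $2k_j/v$ is abandoned with probability at most $e^{-k_j/4}\le e^{-\ell}$.

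Finally, $A_j$ is independent of $Z_j$. Given $A_j$, the variable $|T_j|$ is binomial and $\E e^{|T_j|}\le e^{2m_j\mu(A_j)}$. So (G4) fails at level $j$ with probability at most $e^{-\ell}$.

In total, $\Pr(G^c)\le4J(w+1/\zeta)e^{-\ell}$. We have $w\lesssim J^2\ell^2W$, and $J$, $W$ and $1/\zeta$ are bounded by fixed powers of $1/\epsilon$. The claim follows.
\end{proof}

\subsection{Labeling the instance space}

\begin{lemma}\label{lem:accuracy}
On $G$, every regular $x\in U_j$ satisfies the following, with $j\le J+1$ in (a) and $j\le J$ in (b) and (c):
\begin{enumerate}
\item[(a)] $|g(x)|\le14\gamma_j$;
\item[(b)] $\mu(B(x,r_j(x)))\le p_j$;
\item[(c)] if $x\in D_j$, then $|g(x)|>\gamma_j$ and $\widehat f(x)=f^*(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) is trivial for $j=1$. Assume (a) at level $j$ and (c) at all earlier levels.

Let $z\in Z_j$ witness the regularity of $x$. By \eqref{H3}, $|g(z)|\le15\gamma_j$, which is less than $\gamma_i$ for $i\le j-4$. The pool point $z$ is regular, so (c) shows that $z\notin D_i$ for these $i$. Hence $z\in T_j$ and $r_j(x)\le\rho(x,z)$. This proves (b).

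By (b) and \eqref{H3}, the value of $g$ at each regular point of a cell is within $\gamma_j$ of its value at the prototype of the cell. This applies to $x$ and to the voters in its cell. If the cell is not abandoned, (G2) gives $|\widehat g-g(x)|\le3\gamma_j$. When $|\widehat g|>4\gamma_j$ this proves (c). Otherwise $|g(x)|\le7\gamma_j=14\gamma_{j+1}$, which is (a) at the next level.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $C_1=112^\beta C+1$. On $G$, for all $j\le J$,
\[
\mu(A_j)\le2C_1\gamma_j^\beta,\qquad|\Pi_j|\le10C_1J\ell u_j,\qquad
\mu(Q_j)\le C_14^{j-J}u_jp_J\le C_14^{j-J}\gamma_J^\beta .
\]
\end{lemma}

\begin{proof}
We use induction on $j$. The first bound is trivial for $j\le4$. For $j\ge5$,
\begin{equation}\label{eq:split}
A_j=U_{j-3}\cup Q_1\cup\dots\cup Q_{j-4}.
\end{equation}
By Lemma~\ref{lem:accuracy}(a), $U_{j-3}\subset H\cup\{|g|\le112\gamma_j\}$, so $\mu(U_{j-3})\le C_1\gamma_j^\beta$ by \eqref{H2} and (G1). The earlier sets $Q_i$ have total mass at most $C_1\gamma_J^\beta/3$. This proves the first bound.

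Next, (G4) and $m_l\le2\ell/p_l$ give
\[
|\Pi_j|\le1+\sum_{l\le j}(8C_1\ell u_l+\ell)\le10C_1J\ell u_j .
\]
Finally, (G3) gives $\mu(Q_j)\le2k_j|\Pi_j|/v\le C_1u_jp_Jk_j/k_J$, and $u_jp_J\le u_Jp_J=\gamma_J^\beta$.
\end{proof}

\subsection{Label and distance complexity}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(i)]
\emph{Excess risk.} On $G$, errors occur only in $H$, in the sets $Q_j$, and in $U_{J+1}$. Lemmas~\ref{lem:accuracy} and~\ref{lem:mass} give
\[
\mathcal E(\widehat f)\le\zeta+\sum_{j\le J}28\gamma_j\,C_14^{j-J}\gamma_J^\beta+14\gamma_J\,C(7\gamma_J)^\beta\lesssim\gamma_J^{\beta+1}\le\epsilon .
\]
The event $G^c$ adds at most $\epsilon$ to the expectation.

\emph{Labels.} On $G$, the levels up to $j_*$ use at most $\sum_jk_j|\Pi_j|=\tilde O(4^Ju_J)=\tilde O(W\Delta^\beta)$ labels. The later blocks are independent of $U_{j_*+1}$, which is contained in $A_{j_*}$. So the final batch has expected size at most $w\,\E\mu(A_{j_*})=\tilde O(W/s)$. The event $G^c$ contributes at most $1$. Since $\Delta^\beta\le1/s$, the total is $\tilde O(W/s)$. The passive version uses at most $w$ labels.

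\emph{Evaluations.} Condition on the root and on the blocks of levels below $l$, with their labels. This fixes $A_l$ and $r_{l-1}$, while the other pool points remain independent with law $\mu$. There are at most $wm_l$ pairs of these points with one member in $Z_l$. Each satisfies \eqref{eq:pairs} with conditional probability at most $2I_l$, where
\[
I_l=\int_{A_l}\mu\big(A_l\cap B(x,4r_{l-1}(x))\big)\,d\mu(x).
\]
By Lemma~\ref{lem:locate}, the expected number of evaluations is at most
\begin{equation}\label{eq:cost}
w+2w\sum_{l\le j_*}m_l\,\E I_l .
\end{equation}
Since $I_l\le1$, the event $G^c$ contributes at most $2$, and the terms $l\le4$ contribute $\tilde O(w)$.

Let $l\ge5$ and assume $G$. If $x\in U_i$ is regular and $i<l$, then $r_{l-1}(x)\le r_i(x)$. By Lemma~\ref{lem:accuracy}(b), \eqref{H4} and Lemma~\ref{lem:mass}, the integrand at $x$ is at most
\[
\min\{\Cd^2p_i,\ 2C_1\gamma_l^\beta\}.
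\]
Put $\varphi_i=\gamma_i^\beta\min\{\Cd^2,u_i\}$, and split $I_l/p_l$ according to \eqref{eq:split}. The set $H$ contributes at most $\zeta/p_l\le1$. The set $U_{l-3}\setminus H$ contributes $\lesssim\varphi_l$, because $p_{l-3}=8^{1/a}p_l$. For $i\le l-4$, the set $Q_i\setminus H$ contributes at most a constant times
\[
\frac{u_ip_J}{p_l}\min\{\Cd^2p_i,\gamma_l^\beta\}\le u_i\min\{\Cd^2p_i,\gamma_i^\beta\}=\varphi_i .
\]
For $i\le j_*$, the number $t=\gamma_i^{-\beta}$ lies in $[1,2^\beta s]$, and
\[
\varphi_i\le L^{1/a}\,t^{-1}\min\{t,s_{db}\}^{\frac{1-\theta}\theta}
\le L^{1/a}\min\{t,s_{db}\}^{\frac{1-2\theta}\theta}\lesssim\Phi(s).
\]
Hence $m_lI_l=\tilde O(\Phi(s))$ on $G$, and \eqref{eq:cost} is $\tilde O(W\Phi(s))$.
\end{proof}

\section{Detailed proofs of the lower bounds}

\subsection{The ghost run}\label{app:ghost}

Suppose that a finite space contains $m$ disjoint sets of equal mass, called \emph{leaves}, with two properties. Any two points in different leaves are at the same distance $\delta$. Any point outside the leaves is at the same distance from all points inside them.

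Fix an index $i$. Condition on the random seed of the algorithm, on the other pool points and their labels, and on $X_i$ lying in a leaf. The number $\lambda$ of that leaf is then uniform on $\{1,\dots,m\}$. A \emph{test} of a leaf is an evaluation between $X_i$ and another pool point lying in that leaf.

The \emph{ghost run} is the run in which every test is answered $\delta$ and every other query is answered truthfully. It is stopped when the algorithm halts or requests $Y_i$. It does not depend on $(X_i,Y_i)$. Let $\tau$ be the number of distinct leaves that it tests.

\begin{lemma}\label{lem:ghost}
Under this conditioning, the true run makes at least $\tau/2$ tests on average. It makes at least $(\tau-1)/2$ tests with answer $\delta$ on average.
\end{lemma}

\begin{proof}
The true run agrees with the ghost run until the first test of leaf $\lambda$. If $\lambda$ is the $j$-th leaf tested by the ghost run, the true run makes at least $j$ tests, and at least $j-1$ of them are answered $\delta$. If $\lambda$ is not tested, it makes at least $\tau$ tests with answer $\delta$. Average over $\lambda$.
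\end{proof}

\subsection{A family of hard distributions}

Let $M\ge1$ be an integer and $m=M^2$. Let $i_1\ge0$ be the least integer for which $q:=2^{-i_1}/(m+M)$ is at most $m^{-1/(1-\theta)}$. Put $\nu=mq$. Then
\begin{equation}\label{eq:q}
q\ge\tfrac12m^{-\frac1{1-\theta}},\qquad m\le q^{\theta-1},\qquad
\nu\ge\tfrac12m^{-\frac\theta{1-\theta}}\ge\tfrac12q^\theta .
\end{equation}
The first inequality follows from minimality if $i_1\ge1$, and from $m+M\le2m$ if $i_1=0$.

Assume that
\begin{equation}\label{eq:admissible}
p_*:=(16\Delta)^{1/a}\le q .
\end{equation}
Choose an integer $i_2\ge0$ such that $p:=2^{-i_2}q\in[p_*,2p_*)$. Let $i_3$ be the largest integer in $[0,i_2]$ with $h:=m2^{i_3}p\le p^\theta$. It exists because $m\le q^{\theta-1}\le p^{\theta-1}$. Either $h=\nu$ or $2h>p^\theta$, so
\begin{equation}\label{eq:h}
\tfrac12p^\theta\le h\le p^\theta .
\end{equation}

We build the space in three stages.
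\begin{enumerate}
\item \emph{A leaf.} Start with one atom of mass $p$. At step $t=1,\dots,i_2$, add a new part of the same mass as the current space, with all distances between the two parts equal to $2^{t-i_2-1}$. For $t\le i_3$ the new part is a copy of the current space. The $2^{i_3}$ atoms present after these steps are called \emph{hard}. For $t>i_3$ the new part is a single atom, called a \emph{filler}. The leaf has mass $q$ and diameter at most $\frac12$.
\item \emph{The star.} Take $m$ leaves at mutual distance $2$. Add a \emph{hub} atom of mass $Mq$ at distance $1$ from all their points.
\item \emph{Completion.} At step $t=1,\dots,i_1$, add a filler of the same mass as the current space, at distance $2^{t+1}$ from all of it.
\end{enumerate}
The result is a metric space of total mass $1$. The leaves have total mass $\nu$, and the hard atoms have total mass $h$.

Let $\omega(x)$ be the mass of the atom $x$, except that $\omega(\text{hub})=q$. Given a sign $\sigma_x$ for each hard atom, and with $\sigma_x=1$ elsewhere, define $P_\sigma$ by
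\[
g(x)=\tfrac14\,\sigma_x\,\omega(x)^a .
\]

\begin{lemma}\label{lem:family}
If $C\ge2\cdot4^\beta$ and $M+1\le\Cd$, then every $P_\sigma$ belongs to $\mathcal P(\Cd)$.
\end{lemma}

\begin{proof}
\eqref{H4}. All nonzero distances are powers of $2$, so $B(x,2r)\setminus B(x,r)$ consists of the points at a single distance from $x$. Adding these points multiplies the mass by at most $2$ in stages 1 and 3. From a point of a leaf, adding the hub multiplies it by $M+1$, and adding the other leaves then multiplies it by $M$. From the hub, adding the leaves multiplies it by $M+1$.

\eqref{H3}. It suffices to show that $\mu(B(x,\rho(x,z)))\ge\max\{\omega(x),\omega(z)\}$ for $x\ne z$. The ball contains $x$, so we may assume $\omega(z)>\omega(x)$. Then $z$ is not hard. If $z$ is the hub, then $x$ lies in a leaf and the ball is that leaf, of mass $q$. If $z$ is a filler and $x$ lies in the space to which $z$ was added, the ball is that space, of mass $\omega(z)$. In the only remaining case, $x$ and $z$ lie in different leaves, and the ball has mass at least $q\ge\omega(z)$.

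\eqref{H2}. We claim that $\mu(\omega\le u)\le2u^\theta$. This is clear for $u<p$ and for $u\ge1$. Each filler carries half the mass of the space obtained by adding it. For $p\le u<q$, it follows that
\[
\mu(\omega\le u)\le\max\{h,2mu\}\le2u^\theta,
\]
by \eqref{eq:h} and $m\le u^{\theta-1}$. For $q\le u<1$, it follows that $\mu(\omega\le u)\le\max\{2\nu,2u\}\le2u^\theta$, since $\nu\le q^\theta$. Taking $u=(4t)^{1/a}$ gives $\mu(|g|\le t)\le2(4t)^\beta$.
\end{proof}

\subsection{The trade-off}\label{app:tradeoff}

Fix a learner as in Theorem~\ref{thm:complexity}(ii), and an integer $M\le\Cd-1$ for which \eqref{eq:admissible} holds. Let $\bar n$ be the expected number of pool points that are hard and whose label is requested, averaged over uniform signs $\sigma$.

\begin{lemma}\label{lem:needed}
We have $\bar n\ge c_1hW$, where $c_1=\frac12(2\cdot16^{1/a})^{-1-2a}$.
\end{lemma}

\begin{proof}
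Consider the joint law of the seed, all instances in the pool, and the requested labels. These determine $\widehat f$. The Kullback--Leibler divergence between the Bernoulli laws of means $\frac12\pm\frac14p^a$ is at most $p^{2a}$. By the chain rule, flipping the sign of a hard atom $x$ changes the joint law by a divergence of at most $p^{2a}\E_\sigma n_x$, where $n_x$ counts the labels obtained at $x$.

There are $h/p$ hard atoms, and an error on one of them costs $p^{1+a}/2$. Pair the sign vectors that differ at a single atom. Pinsker's and Jensen's inequalities give
\[
\epsilon\ge\frac{p^ah}4\Bigg(1-\sqrt{\frac{p^{1+2a}\,\bar n}{2h}}\Bigg).
\]
By \eqref{eq:h}, $p^ah/4\ge(p^a)^{\beta+1}/8\ge(16\Delta)^{\beta+1}/8\ge2\epsilon$. So the square root is at least $\frac12$, and $\bar n\ge\frac12hp^{-1-2a}\ge c_1hW$.
\end{proof}

\begin{lemma}\label{lem:obtained}
We have $\bar n\le\dfrac h\nu\Big(n+\dfrac{4S}m\Big)$.
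\end{lemma}

\begin{proof}
Fix $\sigma$ and $i$, and condition as in Appendix~\ref{app:ghost}, with $\delta=2$. Let $F$ be the event that the ghost run tests leaf $\lambda$ or ends by requesting $Y_i$.

If the true run requests $Y_i$, then $F$ occurs. The event $F$ depends only on $\lambda$, whereas $X_i$ is hard with probability $h/\nu$, independently of $\lambda$. Moreover, if $F$ occurs and leaf $\lambda$ is not tested, then the true run requests $Y_i$. Hence, conditionally,
\[
\Pr(X_i\text{ hard},\ Y_i\text{ requested})\le\frac h\nu\Pr(F)\le\frac h\nu\Big(\Pr(Y_i\text{ requested})+\frac\tau m\Big).
\]
By Lemma~\ref{lem:ghost}, $\tau$ is at most twice the conditional mean number of evaluations involving $X_i$. Remove the conditioning and sum over $i$, noting that each evaluation involves two indices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(ii)]
First take $M=1$. Then $q=\frac12$, so \eqref{eq:admissible} holds for $\epsilon\le\epsilon_0$. Lemma~\ref{lem:needed} and \eqref{eq:h} give
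\[
n\ge\bar n\ge\tfrac12c_1W\Delta^\beta .
\]
This is the first claim. It also shows that $s:=W/n$ is at most $2\Delta^{-\beta}/c_1$.

Now assume $s\ge s_0:=4\cdot16^\beta/c_1$. Let $M$ be any positive integer with
\begin{equation}\label{eq:M}
M\le\Cd-1,\qquad m^{\theta/(1-\theta)}\le s/s_0 .
\end{equation}
By \eqref{eq:q},
\[
q\ge\tfrac12(s_0/s)^{1/\theta}\ge\tfrac12\big(2\cdot16^\beta\Delta^\beta\big)^{1/\theta}\ge p_*,
\]
so \eqref{eq:admissible} holds. Lemmas~\ref{lem:needed} and~\ref{lem:obtained} yield
\[
n+4S/m\ge c_1\nu W .
\]
Since $\nu\ge s_0/(2s)\ge2/(c_1s)$, we have $n\le c_1\nu W/2$. Therefore
\[
S\ge\frac{c_1}8\,m\nu W\ge\frac{c_1}{16}\,W\,m^{\frac{1-2\theta}{1-\theta}} .
\]
If $\theta\ge\frac12$, then $\Phi\equiv1$ and we take $M=1$. If $\theta<\frac12$, we take the largest $M$ allowed by \eqref{eq:M}. It satisfies
\[
m\ge\tfrac19\min\big\{\Cd^2,(s/s_0)^{\frac{1-\theta}\theta}\big\}\gtrsim\min\{s_{db},s\}^{\frac{1-\theta}\theta}.
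\]
In both cases $S\ge cW\Phi(s)$.
\end{proof}

When $\Cd=\infty$, we may place the hub at distance $2$ from the leaves. The proofs of \eqref{H2}, \eqref{H3} and Lemmas~\ref{lem:needed} and~\ref{lem:obtained} are unchanged. The space is then a finite ultrametric space, and every such space embeds isometrically in a Euclidean space \cite{TV83}.

\subsection{All nearest neighbors}

\begin{proof}[Proof of Theorem~\ref{thm:search}(ii)]
Let $M=\lfloor\Cd-1\rfloor\ge2$, $m=M^2$ and $t_0=\lfloor\ln(w-1)/\ln(m+M)\rfloor\ge1$. The space consists of the words of length $t_0$ over $\{0,\dots,m\}$. Letters are independent. The letter $0$ has probability $M/(m+M)$, and each other letter has probability $1/(m+M)$.

Two words that first differ at position $t$ are at distance $4^{-t}$ if one of their $t$-th letters is $0$, and at distance $2\cdot4^{-t}$ otherwise. This is a star in which every point is replaced, recursively, by a smaller star. It is a metric space, and the computation in Lemma~\ref{lem:family} gives \eqref{H4} with constant $M+1$.

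Fix $i$ and $t\le t_0$, and condition on the first $t-1$ letters of $X_i$. As leaves, take the $m$ sets of words that continue this prefix with a given nonzero letter. They satisfy the conditions of Appendix~\ref{app:ghost} with $\delta=2\cdot4^{-t}$. The point $X_i$ lies in one of them with probability $M/(M+1)\ge\frac23$.

Let $o$ be the number of leaves that contain another pool point. Each leaf has mass at least $1/(w-1)$, so $\E o\ge(1-e^{-1})m$. If leaf $\lambda$ is occupied, it contains all nearest neighbors of $X_i$. For all values of $\lambda$ not tested by the ghost run, the algorithm gives the same output. Hence, almost surely, at most one occupied leaf is untested, that is, $\tau\ge o-1$.

By Lemma~\ref{lem:ghost} and $m\ge4$, the expected number of evaluations that involve $X_i$ and return $2\cdot4^{-t}$ is at least
\[
\frac23\cdot\frac{(1-e^{-1})m-2}2\ge\frac m{24}.
\]
Summing over $i$ and $t$ counts each evaluation at most twice, so the total is at least $wt_0m/48$. Finally, $m\ge\Cd^2/9$ and $t_0\ge\ln(w-1)/(4\ln\Cd)$.
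\end{proof}

\section{Proof of Theorem~\ref{thm:risk}}

Put $\xi=(2\alpha+d-\alpha\beta)/(2\alpha+d)$. Then $W\Delta^\beta=W^\xi$, $\ N=\min\{ns,n^{1/\xi}\}$ and $\epsilon=W^{-\alpha(\beta+1)/(2\alpha+d)}$.

\emph{Lower bound.} We may assume $\mathcal E^*(n,S)<\epsilon_0$. Apply Theorem~\ref{thm:complexity}(ii) with any $\epsilon\in(\mathcal E^*(n,S),\epsilon_0]$. It gives $W\lesssim n^{1/\xi}$. It also shows that either $W\lesssim n$ or
\[
(W/n)\,\Phi(W/n)\lesssim S/n\le s\,\Phi(s).
\]
As $\Phi$ is nondecreasing, $W\lesssim ns$ in both cases. Thus $W\lesssim N$, and we let $\epsilon$ decrease to $\mathcal E^*(n,S)$.

\emph{Upper bound.} Let $\Gamma=K\ln^K(2n)\ge1$ dominate the factors hidden in Theorem~\ref{thm:complexity}(i) whenever $W\le n^{1/\xi}$. Choose $\epsilon$ so that $W=N\Gamma^{-1/\xi}$. If $\epsilon>\frac12$, the claimed bound is trivial. If $S<n$, then $N=n$ and the passive version of \texttt{DALLS} meets the budgets. Otherwise, run \texttt{DALLS} with saving $\min\{s,\Delta^{-\beta}\}$. In expectation it uses at most $\Gamma\max\{W/s,W^\xi\}\le n$ labels and at most $\Gamma W\Phi(s)\le ns\,\Phi(s)=S$ evaluations. In both cases the expected excess risk is at most $K\epsilon$, as required. \qed

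\end{document}
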